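# A sharp information bound for the spatial AK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a planner must know about the distribution of capital in the spatial AK model on the circle, when capital has to stay non-negative everywhere. Technology and population are arbitrary continuous positive functions, and the usual finite-value condition is assumed. We first show that a continuous stationary feedback based on finitely many linear aggregates drives some strictly positive capital profile negative, unless it prescribes zero consumption at all such profiles. We then allow arbitrary deterministic plans based on $N$ scalar observations, which are either continuous and fixed in advance, or linear and adaptive. For risk aversion $\gamma<1$, the smallest worst-case welfare loss has exact order $N^{-2}$. If the discount rate exceeds $1-\gamma$ times the maximal technological level, the order is $1/(1+\sigma N^2+\sigma\log(1+\sigma))$, uniformly in $N$ and in the diffusion coefficient $\sigma$. For $\gamma>1$, no such rule guarantees a positive fraction of the optimum in consumption-equivalent terms.

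**AMS**: 49K20, 93C20, 91B62, 41A46

## 1 Introduction

Explicit solutions of infinite-dimensional growth models are often found by replacing a pointwise state constraint with an aggregate one. The resulting policy needs very little information, since it depends on the state through a single number. It may, however, violate the original constraint. This paper determines how much information is needed to respect that constraint and remain nearly optimal.

We work with the spatial AK model of [4, 6]. Capital evolves on the circle according to
$$
\partial_tK=\sigma\,\partial^2_\theta K+A(\theta)K-\eta(\theta)C,\qquad K(0,\cdot)=K_0, \tag{1}
$$
and the planner chooses $C\ge0$ to maximize
$$
J(C)=\int_0^\infty e^{-\rho t}\int_{S^1}\frac{C(t,\theta)^{1-\gamma}}{1-\gamma}\,\eta(\theta)^q\,d\theta\,dt
$$
subject to $K\geq0$. The auxiliary problem only requires $\langle K(t),b_0\rangle\ge0$, where $b_0$ is the principal eigenfunction of $\sigma\partial_\theta^2+A$. Its optimal consumption is a fixed profile multiplied by $\langle K(t),b_0\rangle$.

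Under suitable assumptions, Calvia, Federico and Gozzi [7, Corollary 5.14] proved that the auxiliary solution keeps capital positive when $K_0$ is close to the steady state. On finite networks, a condition on the parameters gives positivity for all strictly positive data [8, Theorem 5.7]. Boucekkine, Camacho and Ruan [5] derived necessary optimality conditions for the constrained problem.

The closest work to ours is that of Ricci [15]. He showed that, on the circle, the auxiliary feedback never leaves the positive cone invariant. He left the case of strictly positive data open, and suggested that optimal consumption must sometimes use local levels of capital in addition to the aggregate. These results do not say whether a different rule, or a few more aggregates, would remove the difficulty.

Theorem 3.1 extends the non-invariance to strictly positive data and to every non-trivial continuous stationary feedback based on finitely many linear aggregates. Time-dependent plans can avoid this obstruction by waiting for capital to diffuse, so the question becomes quantitative.

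Let $R_N$ be the smallest worst-case relative loss of a deterministic planner who makes $N$ scalar observations and must keep capital non-negative for every continuous, strictly positive $K_0$. The observations may be continuous functionals fixed in advance, or linear functionals chosen adaptively. Our main result, Theorem 4.1, states that for $\gamma<1$
$$
R_N\asymp\frac1{1+\sigma N^2+\sigma\log(1+\sigma)} .
$$
The constants are independent of $N$, and also of $\sigma$ when $\rho>(1-\gamma)\max A$. The order $N^{-2}$ is attained by observing $N$ local averages with piecewise linear weights. For $\gamma>1$ we prove instead that $R_N=1$ for every $N$ (Theorem 4.6). We know of no earlier bounds of this kind for the model.

The tools that produce indistinguishable data are classical. They are the Borsuk–Ulam theorem as used in [10, 12], the argument of [2, 11] for adaptive linear information, and the topological Tverberg theorem [3]. The new work lies in estimating welfare without knowing the solution of the constrained problem.

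Section 2 sets up the control problems. Section 3 treats stationary feedbacks, Section 4 proves the bounds on $R_N$, and Section 5 lists some remaining questions.

## 2 The Optimal Control Problem

### 2.1 Preliminaries

Let $S^1=\mathbb R/\mathbb Z$. The state space $E$ is either $C(S^1)$ or $L^2(S^1)$, and all results hold for both choices. We write $E^+$ for its positive cone and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$. The set of strictly positive continuous functions, with the sup-norm, is denoted by $X$. We assume
$$
A,\eta\in X,\qquad \sigma,\rho>0,\qquad q\ge0,\qquad \gamma\in(0,\infty)\setminus\{1\},
$$
and we put $a=\max A$, $p=1-\gamma$ and $\hat t=\min(t,1)$.

The operator $L=\sigma\partial_\theta^2+A$ is self-adjoint on $L^2$, with domain $H^2(S^1)$. Its largest eigenvalue $\lambda_0\in(0,a]$ has an eigenfunction $b_0\in X$ with $\|b_0\|_2=1$. Throughout, we make the usual assumption
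$$
\rho_0:=\rho-p\lambda_0>0 .
$$

Let $S_t=e^{tL}$, and let $P_t$ be the heat semigroup,
$$
P_tf(\theta)=\int_{\mathbb R}(4\pi\sigma t)^{-1/2}e^{-\xi^2/(4\sigma t)}f(\theta+\xi)\,d\xi .
$$
We use without comment that $P_tf\le S_tf\le e^{at}P_tf$ for $f\geq0$. A standard normal variable $Z$ satisfies $\mathbb P(|Z|\ge x)\le e^{-x^2/2}$ and $\mathbb P(0\le Z\le 8^{-1/2})>1/8$. This gives two estimates.

- **(G1)** If $0\le f\le1$ and $f$ vanishes within distance $d$ of $\theta$, then $P_tf(\theta)\le e^{-d^2/(4\sigma t)}$.
- **(G2)** If $I$ is an arc and $\sigma t\le|I|^2$, then $P_t\mathbf 1_I\ge1/8$ on $I$.

The next lemma is a Harnack-type inequality in the spirit of Li and Yau [14]. It requires no smoothness of $A$.

**Lemma 2.1.** *If $f\in L^2$ is non-negative, then $t\mapsto\sqrt t\,S_tf$ is non-decreasing. In particular, $LS_tf\ge-S_tf/(2t)$.*

*Proof.* Rescaling the time variables in the Dyson–Phillips series gives
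$$
\sqrt t\,S_tf=\sum_{k\ge0}t^{k/2}\int(\sqrt tP_{tr_0})A(\sqrt tP_{tr_1})\cdots A(\sqrt tP_{tr_k})f\,dr_1\cdots dr_k ,
$$
where $r_i>0$ and $r_0+\dots+r_k=1$. The kernel of each $\sqrt tP_{tr_i}$ is positive and non-decreasing in $t$, and $A\ge0$. This proves the first claim, and differentiation gives the second. ∎

We fix a smooth 1-periodic function $\chi$ with $0\le\chi\le1$. On $[0,1]$ it equals 1 in $[2/5,3/5]$ and vanishes outside $[1/3,2/3]$. When the circle is divided into $n$ *cells* $I_i=[(i-1)/n,i/n]$, we write $\chi_i(\theta)=\chi(n\theta)\mathbf 1_{I_i}(\theta)$.

### 2.2 The planner control problem

We take total consumption $c=\eta C$ as the control, and call any $c\in L^1_{loc}(\mathbb R^+;E^+)$ a *plan*. The mild solution of (1) is $K(t)=S_tK_0-U^c(t)$, where
$$
U^c(t)=\int_0^tS_{t-s}c(s)\,ds .
$$
The set of admissible plans is therefore
$$
\mathcal A(K_0)=\{c:\ U^c(t)\le S_tK_0\text{ for all }t\ge0\}.
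$$
It is convex, increases with $K_0$, and satisfies $\mathcal A(K)+\mathcal A(K')\subset\mathcal A(K+K')$. It contains every plan of the form
$$
c(t)=m(t)S_tK_0,\qquad m\ge0,\quad\int_0^\infty m\,dt\le1. \tag{2}
$$

Let $\omega$ be the multiple of $\eta^{(q+\gamma-1)/\gamma}$ with minimum 1, and let $\Omega=\max\omega$. Then $J(C)$ is a fixed positive multiple of $W(c)/p$, where
$$
W(c)=\int_0^\infty e^{-\rho t}\int_{S^1}\omega^\gamma c^{\,p}\,d\theta\,dt .
$$
We let $v(K_0)$ be the supremum of $W$ over $\mathcal A(K_0)$ if $\gamma<1$, and the infimum if $\gamma>1$. The function $v$ is homogeneous of degree $p$.

Every $c\in\mathcal A(K_0)$ satisfies $\int_0^t\!\int c\le\int U^c(t)\le e^{\lambda_0t}\|K_0\|_2$. By Jensen's inequality on unit time intervals, $v(K_0)>0$ if $\gamma>1$, and
$$
v(K_0)\le\frac{\Omega e^a}{1-e^{-\rho_0}}\|K_0\|_2^{\,p}\qquad\text{if }\gamma<1. \tag{3}
$$
Together with the plan (2) for $m(t)=(\rho/\gamma)e^{-\rho t/\gamma}$, this shows that $0<v<\infty$ on $X$.

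**Lemma 2.2.** *If $c\in\mathcal A(K_0)$, $I$ is an arc and $\sigma t\le|I|^2$, then*
$$
\int_0^t\!\!\int_Ic\le8e^{at}\int_IP_tK_0 .
$$

*Proof.* By (G2), $\int_IS_tK_0\ge\int_IU^c(t)\ge\int_0^t\langle c(s),P_{t-s}\mathbf 1_I\rangle\,ds\ge\frac18\int_0^t\int_Ic$. ∎

### 2.3 The auxiliary control problem

Put
$$
\mu=\frac{\rho_0}\gamma,\qquad g=\lambda_0-\mu,\qquad\psi=\frac{\mu\,\omega b_0^{-1/\gamma}}{\langle\omega b_0^{-1/\gamma},b_0\rangle}.
$$
By [7, Theorem 5.7], in the form recalled in [15, Section 2.3], the plan
$$
c^*(t)=\langle K_0,b_0\rangle e^{gt}\psi \tag{4}
$$
is optimal under the relaxed constraint $\langle K(t),b_0\rangle\ge0$. Its trajectory $K^*$ satisfies $\langle K^*(t),b_0\rangle=e^{gt}\langle K_0,b_0\rangle$, so $c^*$ is generated by the feedback $\langle K,b_0\rangle\psi$. For $\gamma<1$ it follows that $W(c^*)\ge v(K_0)$.

### 2.4 The control problem with $N$ observations

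A *rule with $N$ observations* assigns to every $K_0\in X$ a plan $c[K_0]\in\mathcal A(K_0)$. The plan is an arbitrary function of $N$ real numbers $y_1,\dots,y_N$, obtained in one of two ways.

- **Type I.** $(y_1,\dots,y_N)=\Lambda(K_0)$ for a fixed continuous map $\Lambda:X\to\mathbb R^N$.
- **Type II.** $y_j=\Lambda_j(K_0)$, where $\Lambda_j$ is a linear functional on $C(S^1)$ that may depend arbitrarily on $y_1,\dots,y_{j-1}$.

We define
$$
\operatorname{loss}(c,K_0)=1-\Big(\frac{W(c)}{v(K_0)}\Big)^{1/p}\in[0,1],\qquad
R_N=\inf_{\text{rules}}\ \sup_{K_0\in X}\operatorname{loss}(c[K_0],K_0),
$$
where the infimum runs over rules of both types. By homogeneity, the loss is the proportional cut in consumption that brings a fully informed planner down to the welfare of $c$.

*Remark.* Type II includes observations made at later dates. Indeed, $\langle K(t),\varphi\rangle$ differs from $\langle K_0,S_t\varphi\rangle$ by a term determined by past consumption. If $\varphi$ is an eigenfunction of $L$, the whole history of $\langle K(t),\varphi\rangle$ amounts to one observation. So type II also includes continuous monitoring of $N$ eigenmodes.

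## 3 Non-invariance under aggregate feedback

Let $\varphi_1,\dots,\varphi_N\in L^2(S^1)$, put $\Lambda K=(\langle K,\varphi_j\rangle)_{j\le N}$, and let $\Phi:\mathbb R^N\to E^+$ be continuous. Consider the closed-loop equation
$$
K'(t)=LK(t)-\Phi(\Lambda K(t)),\qquad K(0)=K_0. \tag{5}
$$
The following proof is a nonlinear version of the test behind the positive minimum principle [1].

**Theorem 3.1.** *Let $\bar K\in X$ satisfy $\Phi(\Lambda\bar K)\ne0$, and let $T>0$. There is $K_0\in X$ with $\Lambda K_0=\Lambda\bar K$ such that no mild solution of (5) on $[0,T]$ remains in $E^+$.*

*Proof.* Put $y=\Lambda\bar K$ and $f=\Phi(y)$, and fix $\theta_0$ in the essential support of $f$. We first find a non-negative profile that has aggregates $y$ and vanishes near $\theta_0$.

Let $\xi_\varepsilon:S^1\to[0,1]$ be continuous, equal to 0 within distance $\varepsilon$ of $\theta_0$ and to 1 beyond distance $2\varepsilon$. Choose continuous functions $u_i$ such that the vectors $\Lambda u_i$ form a basis of $\Lambda(C(S^1))$. Within this subspace, $\Lambda(\xi_\varepsilon u_i)\to\Lambda u_i$ and $\Lambda(\xi_\varepsilon\bar K)\to y$ as $\varepsilon\to0$. Hence there are coefficients $s_i$, tending to zero with $\varepsilon$, such that
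$$
H=\xi_\varepsilon\Big(\bar K+\sum_is_iu_i\Big)
$$
satisfies $\Lambda H=y$. Fix $\varepsilon$ so small that $H\geq0$.

Take a smooth $\zeta\ge0$, supported within distance $\varepsilon$ of $\theta_0$, with $m:=\langle f,\zeta\rangle>0$. Since $\langle H,\zeta\rangle=\langle H,L\zeta\rangle=0$, we have $\langle H,S_t\zeta\rangle=o(t)$ as $t\to0$. By continuity there are $r>0$ and $t_0\in(0,T]$ such that
$$
\langle\Phi(y'),S_s\zeta\rangle\ge m/2,\qquad\|\Phi(y')\|_2\le\|f\|_2+1\qquad\text{for }|y'-y|\le r,\ s\le t_0 .
$$

For $\delta\in(0,1)$, let $K$ be a mild solution starting from $K_0=(1-\delta)H+\delta\bar K\in X$. As long as $|\Lambda K-y|\le r$ on $[0,t]$,
$$
\|K(t)-K_0\|_2\le\|S_tH-H\|_2+\|S_t\bar K-\bar K\|_2+te^{at}(\|f\|_2+1).
$$
The right-hand side is independent of $\delta$ and tends to zero with $t$. After decreasing $t_0$, it forces $|\Lambda K(t)-y|\le r/2$. By continuity, this bound then holds on all of $[0,t_0]$. Consequently
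$$
\langle K(t),\zeta\rangle\le\langle H,S_t\zeta\rangle+\delta\langle\bar K,S_t\zeta\rangle-mt/2,\qquad t\le t_0 .
$$
This is negative if we choose first $t$ and then $\delta$ small enough. ∎

*Remark.* The choice $\Lambda K=\langle K,b_0\rangle$ and $\Phi(y)=y_+\psi$ answers the question on strictly positive data in [15, Section 5]. This linear case can also be deduced from [15] by density.

## 4 The cost of limited information

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $\rho_0>0$. There are constants $k_1,k_2>0$ such that, for all $N\ge1$,*
$$
\frac{k_1}{D}\le R_N\le\frac{k_2}{D},\qquad D:=1+\sigma N^2+\sigma\log(1+\sigma).
$$
*The constant $k_2$ depends only on $\gamma,\rho,a,\Omega$. The constant $k_1$ depends only on these and on a positive lower bound for $\rho_0$. In particular, both are independent of $\sigma$ if $\rho>(1-\gamma)a$.*

The proof occupies Sections 4.1–4.3.

### 4.1 General strategy

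For the lower bound, we find two profiles that receive the same plan, such that many cells are well supplied in one profile and almost empty in the other. The common plan must leave those cells with almost no consumption until capital diffuses into them. The first lemma provides such a pair.

**Lemma 4.2.** *Let $x\mapsto K^x$ be an affine map from $[-1,1]^n$ to $X$. For every rule with $N$ observations, there is $x$ with at most $N$ coordinates in $(-1,1)$ such that $c[K^x]=c[K^{-x}]$.*

*Proof.* For type I we use the parametrization of Hobby and Rice [12]. Given a unit vector $u\in\mathbb R^{N+1}$, divide $[0,1]$ into consecutive intervals of lengths $u_j^2$. Let $s_u$ equal $\operatorname{sign}u_j$ on the $j$-th interval, and put $x_i(u)=n\int_{I_i}s_u$. The map $u\mapsto x(u)$ is continuous and odd. There are at most $N$ division points, so at most $N$ coordinates of $x(u)$ lie in $(-1,1)$. The Borsuk–Ulam theorem gives $u$ with $\Lambda(K^{x(u)})=\Lambda(K^{-x(u)})$.

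For type II, let $\Lambda_1,\dots,\Lambda_N$ be the functionals used on the profile $K^{\mathbf 0}$. Consider the symmetric polytope of those $x\in[-1,1]^n$ with $\Lambda_j(K^x-K^{\mathbf 0})=0$ for all $j$. By induction on $j$, all its points generate the same functionals and the same observations. Any extreme point has at most $N$ coordinates in $(-1,1)$. ∎

The second lemma is used in both bounds. It shows that leaving a fraction $\tau/t$ of the capital untouched at small times $t$ costs only $O(\tau)$, although $1/t$ is not integrable. The reason is that consumption can be postponed instead of discarded.

**Lemma 4.3.** *Let $\gamma\in(0,1)$. There is $M=M(\gamma,\rho,\Omega)$ such that, for all $K_0\in X$ and $\tau>0$, some plan $\tilde c$ satisfies*
$$
U^{\tilde c}(t)\le(1-\tau/\hat t\,)_+\,S_tK_0\quad\text{for all }t>0,\qquad W(\tilde c)\ge(1-M\tau)\,v(K_0).
$$

*Proof.* Write $v=v(K_0)$. We take $M\ge\Omega$, so that $\tilde c=0$ works if $\Omega\tau\ge1$. Assume $\Omega\tau<1$.

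*Step 1: an initial pause.* For $c\in\mathcal A(K_0)$ and $0<s\le1$, put
$$
c_s=c\,\mathbf 1_{\{t>s\}},\qquad d_s(t)=S_{t-s}U^c(s)\,\mathbf 1_{\{s<t<s+1\}} .
$$
For $t\ge s$ we have $U^{d_s}(t)\le S_{t-s}U^c(s)=U^c(t)-U^{c_s}(t)$. Thus $c_s+d_s\in\mathcal A(K_0)$.

On $(s,s+1)$ we have $d_s(t)\ge\int_0^sP_{t-r}c(r)\,dr$. Jensen's inequality gives $\int d_s(t)^p\ge s^{-\gamma}\int_0^s\int c^{\,p}$, and hence
$$
\int_0^s\!\!\int c^{\,p}\le e^{2\rho}s^\gamma W(d_s)\le e^{2\rho}s^\gamma v. \tag{6}
$$
By Hölder's inequality and the superadditivity of $W^{1/p}$ (the reverse Minkowski inequality),
$$
\begin{aligned}
W(c)&\le W(c_s)+\Omega^\gamma e^{2\rho}s^\gamma W(d_s)\\
&\le(1+\Omega e^{2\rho/\gamma}s)^\gamma\big(W(c_s)^{1/p}+W(d_s)^{1/p}\big)^p\\
&\le(1+\Omega e^{2\rho/\gamma}s)^\gamma\,W(c_s+d_s).
\end{aligned}
$$
Now fix $s=\Omega\tau$ and choose $c$ with $W(c)\ge(1-\tau)v$. The admissible plan $\bar c=c_s+d_s$ vanishes on $[0,s]$, and
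$$
W(\bar c)\ge\big(1-(1+\Omega^2e^{2\rho/\gamma})\tau\big)v. \tag{7}
$$

*Step 2: postponement.* Put $z=\bar c/\omega$. For $t\ge s$ let $\beta(t)=s/\hat t$, so that $\beta\le1\le\omega$. Define $\tilde c=0$ on $[0,s]$, and
$$
\tilde c=(\omega-\beta)z+\beta\,\mathbf 1_{\{t<1\}}\frac{U^z}{t}=\bar c-\beta z-\beta'U^z\qquad\text{for }t>s .
$$
This plan is non-negative. By Fubini's theorem, $U^{\tilde c}=U^{\bar c}-\beta U^z$ for $t>s$. Since $U^z\ge U^{\bar c}/\Omega$, the first assertion follows.

Let $F(t)=\int_0^t\int z^p$. Concavity gives, for $t>s$,
$$
\omega^\gamma\tilde c^{\,p}=\omega(\tilde c/\omega)^p\ge\omega^\gamma\bar c^{\,p}-\beta z^p+\beta\,\mathbf 1_{\{t<1\}}(U^z/t)^p .
$$
Jensen's inequality also gives $\int(U^z(t)/t)^p\ge F(t)/t$. Integrating, and then integrating by parts with $F(s)=0$, we obtain
$$
\begin{aligned}
W(\bar c)-W(\tilde c)&\le\int_s^1e^{-\rho t}(\beta F)'\,dt+s\int_1^\infty e^{-\rho t}F'\,dt\\
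&\le s\Big(F(1)+\rho\int_0^1\frac{F(t)}t\,dt+W(\bar c)\Big).
\end{aligned}
$$
Since $z\le\bar c$, inequality (6) yields $F(t)\le e^{2\rho}t^\gamma v$ for $t\le1$. The last line is therefore at most $\Omega\tau\,(e^{2\rho}(1+\rho/\gamma)+1)\,v$. Together with (7), this proves the second assertion. ∎

### 4.2 The case $\gamma<1$: lower bound

Our profiles consist of rich regions separated by poor ones. The poor regions are wide enough that little outside capital reaches their centres early on. They are narrow enough that their own capital adds little to the value.

*Step 1: scales.* Put
$$
n=\big\lceil20\sqrt{D/\sigma}\,\big\rceil,\qquad h=\frac1n,\qquad\tau=\frac{h^2}\sigma,\qquad\nu=\sqrt{\log(1/\tau)} .
$$
Then $n\ge20N$ and $400D\le1/\tau\le441D$. Moreover,
$$
4\le\nu^2=\log\sigma+2\log n\le\frac{n^2}{400}+\frac{n^2}{50}\le\frac{n^2}{36}.
$$
Hence $\ell=1/\lfloor n/(6\nu)\rfloor$ is well defined, and $12h\le6\nu h\le\ell\le12\nu h$.

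Let $\bar v=2\Omega e^a/(1-e^{-\rho_0})$, and let $M$ be the constant of Lemma 4.3. Since $0<p<1$, we can choose first $\kappa\in(0,1)$ and then $\delta\in(0,10^{-3}]$ so that, with $k=e^{-\rho}(\kappa/4)^p$,
$$
2592\,e^aM\bar v\,\kappa\le k/400,\qquad\Omega(16e^a\delta)^p\le k/2. \tag{8}
$$
These choices depend only on $\gamma,\rho,a,\Omega$ and a lower bound for $\rho_0$.

For $x\in[-1,1]^n$ define
$$
B(\theta)=\chi(\theta/\ell),\qquad f^x=\delta^2+\sum_{i=1}^n(1+x_i)\chi_i,\qquad K^x=B+\tau f^x\in X .
$$
We have $f^x\le3$ and $K^x\le2$, so $v(K^x)\le\bar v$ by (3).

*Step 2: two indistinguishable profiles.* Call a cell *remote* if it lies in one of the arcs $j\ell+[-\ell/6,\ell/6]$, $j\in\mathbb Z$. A remote cell is at distance at least $\ell/6\ge\nu h$ from the support of $B$. Each arc contains at least $\ell/(3h)-2\ge\ell/(6h)$ cells, so there are at least $n/6$ remote cells.

Fix a rule, take $x$ from Lemma 4.2, and let $c=c[K^x]=c[K^{-x}]$. At least $n/6-n/20\ge n/10$ remote cells have $|x_i|=1$. Replacing $x$ by $-x$ if necessary, we may assume that at least $n/20$ remote cells have $x_i=1$. Let $G$ be the union of the middle fifths of these cells, and put
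$$
T=\delta\tau,\qquad Q=[0,T]\times G .
$$
Then $|Q|\ge\delta\tau/100$.

*Step 3: the common plan consumes little on $Q$.* In $K^{-x}$, the term $\sum_i(1-x_i)\chi_i$ is at most 2 and vanishes within distance $2h/5$ of $G$. Since $\sigma T=\delta h^2$, estimate (G1) gives, on $G$,
$$
P_TK^{-x}\le\tau^{1/(4\delta)}+\tau\delta^2+2\tau e^{-1/(25\delta)}\le2\tau\delta^2 .
$$
Here we used $\tau^{1/(4\delta)}\le\tau e^{1-1/(4\delta)}$ and $\delta\le10^{-3}$.

As $\sigma T\le(h/5)^2$, Lemma 2.2 applies to each arc of $G$. It shows that every $c'\in\mathcal A(K^{-x})$ has average at most $16e^a\delta$ on $Q$. By Jensen's inequality and (8),
$$
\iint_Qe^{-\rho t}\omega^\gamma(c')^p\le\frac k2|Q|\qquad\text{for all }c'\in\mathcal A(K^{-x}). \tag{9}
$$

*Step 4: the rich regions alone give almost the full value.* Within distance $\ell$ of every point of the real line there is an interval of length $\ell/5$ on which $B=1$. Thus $P_tB\ge\frac1{18}e^{-\ell^2/(4\sigma t)}$ when $\sigma t\le\ell^2$. Since $\min P_tB$ is non-decreasing in $t$, we get for all $t>0$
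$$
P_tB\ge\tfrac1{24}e^{-\ell^2/(4\sigma t)}\ge\tfrac1{24}\tau^{36\tau/t}.
$$
The function $s\log(1/s)$ increases on $(0,1/e)$, so $\tau^{\tau/s}\ge s$ for $\tau\le s\le1/e$. Taking $s=t/36$ gives $P_tB\ge t/864$ for $36\tau\le t\le1$.

Put $\tau_1=2592\,e^a\tau$. For $36\tau\le t\le1$ it follows that
$$
S_t(\tau f^x)\le3e^a\tau\le(\tau_1/t)\,S_tB .
$$
Applying $S_{t-1}$ to the inequality at time 1 gives $S_t(\tau f^x)\le\tau_1S_tB$ for $t\ge1$. As $\tau_1\ge36\tau$, we conclude that $(1-\tau_1/\hat t\,)_+S_tK^x\le S_tB$ for all $t>0$. Lemma 4.3 now provides $c_B\in\mathcal A(B)$ with
$$
W(c_B)\ge(1-M\tau_1)v(K^x)\ge W(c)-M\tau_1\bar v. \tag{10}
$$
Since $B\le K^{-x}$, estimate (9) applies to both $c$ and $c_B$.

*Step 5: a better plan for $K^x$.* By (2), the plan $d(t)=T^{-1}S_t(\tau f^x)\mathbf 1_{\{t<T\}}$ belongs to $\mathcal A(\tau f^x)$. Since $f^x\ge2$ on $G$, estimate (G2) gives $d\ge1/(4\delta)$ almost everywhere on $Q$. Hence
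$$
\hat c=(1-\kappa\delta)c+\kappa\delta(c_B+d)
$$
belongs to $\mathcal A(K^x)$, and $\hat c\ge\kappa/4$ almost everywhere on $Q$.

Outside $Q$ we use $\hat c^{\,p}\ge(1-\kappa\delta)c^{\,p}+\kappa\delta c_B^{\,p}$. By (9), (10) and (8),
$$
\begin{aligned}
v(K^x)\ge W(\hat c)&\ge(1-\kappa\delta)W(c)+\kappa\delta W(c_B)-\frac k2|Q|+k|Q|\\
&\ge W(c)-\kappa\delta M\tau_1\bar v+\frac{k\delta\tau}{200}\\
&\ge W(c)+\frac{k\delta\tau}{400}.
\end{aligned}
$$
Since $1/p>1$, we obtain
$$
\operatorname{loss}(c,K^x)\ge1-\frac{W(c)}{v(K^x)}\ge\frac{k\delta}{400\cdot441\,\bar v}\cdot\frac1D .
$$
This is the lower bound of Theorem 4.1. ∎

### 4.3 The case $\gamma<1$: upper bound

In this section, the constants $M_1,M_2,\dots$ and $\sigma_0$ depend only on $\gamma,\rho,a,\Omega$.

We use $N$ cells of length $h=1/N$. Let $\varphi_1,\dots,\varphi_N$ be the periodic hat functions: $\varphi_j$ is continuous and affine on each cell, equals 1 at the node $j/N$, and vanishes at the other nodes.

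**Proposition 4.4.** *Let $\gamma\in(0,1)$. There is a rule that observes $\langle K_0,\varphi_j\rangle$, $j=1,\dots,N$, and has loss at most $M_1/(\sigma N^2)$ for every $K_0\in X$.*

*Proof.* Let $K,K'\in X$ give the same observations, and put $\tau=4h^2/\sigma$. We claim that
$$
S_tK\le\big(1+2(1+a)\tau/\hat t\,\big)\,S_{t+\tau}K'\qquad\text{for all }t>0. \tag{11}
$$

Let $w$ vanish at the nodes and solve $\sigma w''=K-K'$ inside each cell. As distributions on the circle,
$$
\sigma w''=K-K'+\sum_j\alpha_j\delta_{j/N}
$$
for some numbers $\alpha_j$. We have $\int w'\varphi_j'=0$, because $\varphi_j'$ is constant on cells, and $\langle K-K',\varphi_j\rangle=0$ by assumption. Testing against $\varphi_j$ therefore gives $\alpha_j=0$. Thus $w\in H^2(S^1)$.

Fix $\theta$ in a cell $I$, and let $\varphi$ be the sum of the hat functions that do not vanish identically on $I$. Then $\mathbf 1_I\le\varphi\le1$, and $\varphi$ is supported within distance $2h$ of $\theta$. The Dirichlet Green function of $-\partial_\theta^2$ on $I$ takes values in $[0,h/4]$, so
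$$
|w(\theta)|\le\frac h{4\sigma}\max\Big\{\int_IK,\int_IK'\Big\}\le\frac h{4\sigma}\langle K',\varphi\rangle .
$$
On the other hand, $Y=\int_0^\tau S_sK'\,ds$ satisfies
$$
Y(\theta)\ge\langle K',\varphi\rangle\,\frac h\sigma\int_1^4\frac{e^{-1/r}}{\sqrt{4\pi r}}\,dr\ge\frac3{e\sqrt{4\pi}}\,\frac h\sigma\,\langle K',\varphi\rangle .
$$
Since $3/(e\sqrt{4\pi})>1/4$, we have $|w|\le Y$, and so $0\le Y-w\le2Y$.

The identities $LY=S_\tau K'-K'$ and $Lw=K-K'+Aw$ give
$$
S_\tau K'-K=L(Y-w)+Aw .
$$
Applying $S_t$ and using Lemma 2.1, we get
$$
S_{t+\tau}K'-S_tK\ge-(1/t+a)\,S_tY .
$$
The same lemma gives
$$
S_tY\le S_{t+\tau}K'\int_0^\tau\sqrt{\frac{t+\tau}{t+s}}\,ds\le2\tau\,S_{t+\tau}K' .
$$
This proves (11).

We now define the rule. For each possible vector of observations, choose one $K\in X$ that produces it. Take $\tilde c$ from Lemma 4.3, applied to $K$ with parameter $2(1+a)\tau$, and prescribe the delayed plan $c(t)=\tilde c(t-\tau)\mathbf 1_{\{t>\tau\}}$.

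If $K'$ gives the same observations, (11) yields $U^c(t+\tau)=U^{\tilde c}(t)\le S_{t+\tau}K'$. So $c\in\mathcal A(K')$, and
$$
v(K')\ge W(c)=e^{-\rho\tau}W(\tilde c)\ge(1-M_2\tau)_+\,v(K),\qquad M_2=\rho+2(1+a)M .
$$
Exchanging $K$ and $K'$ in this argument gives $v(K)\ge(1-M_2\tau)_+v(K')$. Therefore $W(c)\ge(1-M_2\tau)_+^2\,v(K')$, and $\operatorname{loss}(c,K')\le2M_2\tau/p$. ∎

When diffusion is fast, the auxiliary plan itself can be repaired by a short pause. The first assertion below is a quantitative form of uniform eventual positivity in the sense of [9].

**Proposition 4.5.** *Let $\gamma\in(0,1)$. There is $\sigma_0\geq2$ such that the following holds for $\sigma\ge\sigma_0$ and $t_0=1/(8\sigma\log\sigma)$. For every $K_0\in X$, the auxiliary trajectory satisfies $K^*(t)\ge0$ for all $t\ge t_0$. The plan $c^*\mathbf 1_{\{t>t_0\}}$ is admissible and has loss at most $\rho t_0/(\gamma p)$.*

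*Proof.* By homogeneity we may assume $\langle K_0,b_0\rangle=1$. Let $\sigma\ge\max\{2,2a,2\rho/\gamma\}$.

The equation $\sigma b_0''=(\lambda_0-A)b_0$ shows that the oscillation of $b_0$ is at most $a/\sigma$. Hence $1/2\le b_0\le3/2$. It follows that $2/3\le\|K_0\|_1\le2$. Since $0<\mu\le\rho/\gamma$, we also have $\psi\le M_3$ and $-\sigma/2\le g\le a$.

Let $\Pi$ be the orthogonal projection onto $b_0^\perp$. Its norm on $L^1$ and on $L^\infty$ is at most 4. By the min-max principle, the spectrum of $L$ on $b_0^\perp$ lies below $a-4\pi^2\sigma\le-\sigma$. The kernel of $S_{1/\sigma}$ is bounded by an absolute constant. Writing $S_t=S_{1/\sigma}S_{t-2/\sigma}S_{1/\sigma}$, we obtain
$$
\|S_t\Pi f\|_\infty\le M_4e^{-\sigma t}\|f\|_1\qquad\text{for }\sigma t\ge2 .
$$
With $\|f\|_\infty$ in place of $\|f\|_1$, the same bound holds for all $t\ge0$.

The auxiliary trajectory can be written as
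$$
K^*(t)=e^{gt}b_0+S_t\Pi K_0-\int_0^te^{g(t-s)}S_s\Pi\psi\,ds .
$$
For $\sigma t\geq 2$ it follows that
$$
e^{-gt}K^*(t)\ge\tfrac12-M_5e^{-\sigma t/2}-M_5/\sigma .
$$
Hence there is $M_6\ge2$ such that $K^*(t)\ge0$ for $t\ge M_6/\sigma$, provided $\sigma$ is large.

For $t_0\le t\le M_6/\sigma$, we use that the circle has diameter $1/2$:
$$
S_tK_0\ge\tfrac23(4\pi M_6)^{-1/2}e^{-1/(16\sigma t_0)}=\tfrac23(4\pi M_6\sigma)^{-1/2}.
$$
On the same interval, $U^{c^*}(t)\le M_3te^{at}\le M_7/\sigma$. So $K^*(t)\ge0$ there as well, once $\sigma$ is large.

The plan $c=c^*\mathbf 1_{\{t>t_0\}}$ vanishes up to time $t_0$ and is bounded above by $c^*$. It is therefore admissible. Since $\rho-pg=\mu$, we have $W(c)=e^{-\mu t_0}W(c^*)\ge e^{-\mu t_0}v(K_0)$. The loss is at most $\mu t_0/p\le\rho t_0/(\gamma p)$. ∎

*End of the proof of Theorem 4.1.* By (4), the plan of Proposition 4.5 uses only the observation $\langle K_0,b_0\rangle$. Combining the two propositions with the trivial bound $R_N\le1$ gives
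$$
R_N\le M_8\min\Big\{1,\ \frac1{\sigma N^2},\ \frac1{\sigma\log(1+\sigma)}\Big\}\le\frac{3M_8}D . \qquad ∎
$$

*Remark.* Suppose $\rho>(1-\gamma)a$ and $\sigma$ is large. Theorem 4.1 then shows that the paused auxiliary plan is optimal, up to a constant factor in the worst-case loss, among all rules with $N\le\sqrt{\log\sigma}$ observations.

### 4.4 The case $\gamma>1$

Here $p<0$, the functional $W$ is a cost, and $v$ is non-increasing. We use the topological Tverberg theorem of Bárány, Shlosman and Szűcs.

**Theorem** ([3]). *Let $r$ be prime. Every continuous map from a simplex of dimension $(N+1)(r-1)$ to $\mathbb R^N$ takes a common value at $r$ points that lie in pairwise disjoint faces.*

**Theorem 4.6.** *If $\gamma>1$, then $R_N=1$ for every $N$. Moreover, every rule of type II gives $J=-\infty$ at every $K_0\in X$.*

*Proof. Step 1: nearly empty regions are costly.* Suppose that $K^\varepsilon\in X$ are uniformly bounded and tend to zero uniformly on an arc as $\varepsilon\to0$. We claim that $v(K^\varepsilon)\to\infty$.

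Let $I$ be the middle third of the arc. By Lemma 2.2 and (G1), there are constants $b,b'>0$ such that, for small $t$ and all $c\in\mathcal A(K^\varepsilon)$,
$$
\int_0^t\!\!\int_Ic\le b'e^{-b/t}+o(1)\qquad(\varepsilon\to0).
$$
Jensen's inequality gives
$$
\liminf_{\varepsilon\to0}v(K^\varepsilon)\ge e^{-\rho t}(t|I|)^\gamma(b'e^{-b/t})^p .
$$
The right-hand side tends to infinity as $t\to0$, which proves the claim.

*Step 2: rules of type II.* Fix $K_0\in X$, and let $\Lambda_1,\dots,\Lambda_N$ be the functionals used on it. With $N+1$ cells, there is $x\ne0$ such that $\Lambda_j(K_0\sum_ix_i\chi_i)=0$ for all $j$. Rescale $x$ so that all $|x_i|\le1$ and some $x_i=-1$. The profiles
$$
K^\varepsilon=K_0\Big(1+(1-\varepsilon)\sum_ix_i\chi_i\Big),\qquad0<\varepsilon\le1,
$$
belong to $X$ and all receive the plan $c[K_0]$. By Step 1, $W(c[K_0])\ge v(K^\varepsilon)\to\infty$.

*Step 3: a simplex of profiles.* Fix a rule of type I, a prime $r$ and a number $\Gamma>0$. Use $n=(N+1)(r-1)+1$ cells, and put $H_i^\varepsilon=1-(1-\varepsilon)\chi_i$ for $0<\varepsilon\le1$.

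For $\varepsilon<\varepsilon'$ we have $H_i^\varepsilon\le H_i^{\varepsilon'}\le(\varepsilon'/\varepsilon)H_i^\varepsilon$. By monotonicity and homogeneity, $v(H_i^\varepsilon)$ is continuous and non-increasing in $\varepsilon$. In view of Step 1,
$$
\varepsilon\longmapsto v(H_i^\varepsilon)-v(1)+1-\varepsilon
$$
is a decreasing homeomorphism from $(0,1]$ onto $[0,\infty)$.

For $x$ in the simplex $\{x_i\ge0,\ \sum_ix_i=1\}$, let $\varepsilon_i$ be the preimage of $\Gamma x_i$ under this map. Define
$$
H_i=H_i^{\varepsilon_i},\qquad K^x=1-\sum_i(1-\varepsilon_i)\chi_i .
$$
Then $x\mapsto K^x\in X$ is continuous, $K^x\le H_i$, and
$$
\Gamma x_i-1\le v(H_i)\le\Gamma x_i+v(1). \tag{12}
$$

We also need the inequality
$$
P_t\Big(\sum_{j\ne i}\chi_j\Big)\le P_t\Big(1-\sum_j\chi_j\Big)\qquad\text{on }I_i. \tag{13}
$$
To prove it, lift to the real line and fix $\theta\in I_i$. In each copy of a cell $I_j$ with $j\ne i$, the bump is supported in the middle third. The outer third nearer to $\theta$ has at least as much Gaussian mass, and $1-\sum_j\chi_j=1$ on it. Summing over the copies gives (13).

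*Step 4: the cost under full information.* On $I_i$, inequality (13) gives $P_tH_i\le2P_tK^x$. So $\min_iS_tH_i\le2e^aS_tK^x$ for $t\le1$.

Let $m_0\in(0,1]$ be the minimum of the kernel of $P_1$ on the circle. Since $\int K^x\ge2/3$, we have $S_1K^x\ge2m_0/3$, while $S_1H_i\le e^a$. Put $M_*=2e^a/m_0$, which is independent of $n$. The semigroup property gives
$$
\min_iS_tH_i\le M_*S_tK^x\qquad\text{for all }t>0 .
$$
Thus, if $c_i\in\mathcal A(H_i)$ for each $i$, then $M_*^{-1}\min_ic_i\in\mathcal A(K^x)$. Since $(\min_ic_i)^p\le\sum_ic_i^{\,p}$, we deduce from (12) that
$$
v(K^x)\le M_*^{-p}\big(\Gamma+n\,v(1)\big). \tag{14}
$$

*Step 5: the cost of a common plan.* Let $W_i$ be the part of the integral $W$ taken over $\mathbb R^+\times I_i$. By (2), the plan
$$
d_i(t)=(\rho/\gamma)e^{-\rho t/\gamma}S_t(1-\chi_i)
$$
belongs to $\mathcal A(H_i)$. Applied on the other cells, (13) gives $P_t(1-\chi_i)\ge1/2$ outside $I_i$. Hence the cost of $d_i$ outside $I_i$ is at most a constant $M_{**}$ that depends only on $\gamma,\rho,\Omega$.

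For $c\in\mathcal A(K^x)$, the plan $(c+d_i)/2$ belongs to $\mathcal A(H_i)$. So $v(H_i)\le2^{-p}(W_i(c)+M_{**})$, and (12) gives
$$
W_i(c)\ge2^p\Gamma x_i-1-M_{**}. \tag{15}
$$

The topological Tverberg theorem provides points $x^1,\dots,x^r$ with pairwise disjoint supports and a common value of $\Lambda(K^{x})$. The corresponding profiles receive the same plan $c$. Summing (15) over the $r$ supports and using (14), we find
$$
\frac{W(c)}{v(K^{x^1})}\ge\frac{2^pr\Gamma-n(1+M_{**})}{M_*^{-p}\,(\Gamma+n\,v(1))}.
$$
As $\Gamma\to\infty$, the right-hand side tends to $(2M_*)^pr$. The prime $r$ is arbitrary, so $W(c[K_0])/v(K_0)$ is unbounded on $X$. Since $p<0$, the supremum of the loss is 1. ∎

## 5 Conclusions

The loss of positivity found in [15] is shared by every non-trivial continuous stationary feedback based on finitely many linear aggregates. Time-dependent rules can restore positivity, at a cost that depends on risk aversion. For $\gamma<1$ and fixed coefficients, the number of observations of type I or II needed to guarantee a loss of at most $\varepsilon$ has exact order $\varepsilon^{-1/2}$. For $\gamma>1$, no finite number of such observations guarantees a loss bounded away from 1.

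We have not determined whether $N^2R_N$ converges when $\gamma<1$, and we have not treated logarithmic utility or higher-dimensional geographies. The bounds on $R_N$ do not cover randomized rules, or continuous monitoring with memory of aggregates other than eigenmodes. They also do not cover observations that are both nonlinear and adaptive, which can be exponentially more powerful in recovery problems [13].

## References

1. W. Arendt et al. *One-parameter Semigroups of Positive Operators*. Lecture Notes in Mathematics 1184, Springer, 1986.
2. N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* 11:244–249, 1971.
3. I. Bárány, S. B. Shlosman and A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc. (2)* 23:158–164, 1981.
4. R. Boucekkine, C. Camacho and G. Fabbri. Spatial dynamics and convergence: the spatial AK model. *J. Econom. Theory* 148:2719–2736, 2013.
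5. R. Boucekkine, C. Camacho and W. Ruan. Endogenous growth, spatial dynamics and convergence: a refinement. AMSE Working Paper 2533, 2025.
6. R. Boucekkine, G. Fabbri, S. Federico and F. Gozzi. Growth and agglomeration in the heterogeneous space: a generalized AK approach. *J. Econ. Geogr.* 19:1287–1318, 2019.
7. A. Calvia, S. Federico and F. Gozzi. State constrained control problems in Banach lattices and applications. *SIAM J. Control Optim.* 59:4481–4510, 2021.
8. A. Calvia, F. Gozzi, M. Leocata, G. I. Papayiannis, A. Xepapadeas and A. N. Yannacopoulos. An optimal control problem with state constraints in a spatio-temporal economic growth model on networks. arXiv:2304.11568.
9. D. Daners, J. Glück and J. B. Kennedy. Eventually positive semigroups of linear operators. arXiv:1511.09020.
10. R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63:469–478, 1989.
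11. S. Gal and C. A. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Appl. Anal.* 10:105–120, 1980.
12. C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16:665–670, 1965.
13. D. Krieg, E. Novak and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
14. P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156:153–201, 1986.
15. C. Ricci. A non-invariance result for the spatial AK model. arXiv:2311.06811.
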